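# A SHORT CONVERGENCE PROOF FOR INVERSE-FREE NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Massalski and Nockowska-Rosiak on inverse-free Newton's method. The theorem concerns a simple zero of a $C^2$ function and an initial state close to this zero and to the inverse of the Jacobi matrix there. It asserts that the points and the matrices converge, the points at least quadratically. The proof is a single induction, which uses one matrix identity and the mean value inequality.

**Keywords** Newton's method, Ulm's method, at least quadratic convergence, approximate inverse, contraction.

**MSC(2010)** 65H10, 65J15.

## 1. Introduction

Massalski and Nockowska-Rosiak in [6] studied the recurrence

$$
\begin{cases}
Y_{n+1}=Y_n\,(2I-f'(x_n)Y_n),\\
x_{n+1}=x_n-Y_{n+1}f(x_n)
\end{cases}
\tag{1.1}
$$

for approximating a zero $x^*$ of a function $f:\mathbb R^N\to\mathbb R^N$. The zero is assumed to be simple, that is, $\det f'(x^*)\ne0$. The first equation is one step of Schulz's iteration [12] for inverting $f'(x_n)$, and the second is Newton's step with $Y_{n+1}$ in place of the exact inverse. The case of one variable was treated by Blanchard and Chamberland [2]. The main theorem of [6] says that for $f$ of class $C^2$ the method converges locally, with at least quadratic order in the following sense.

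**Definition 1.1** ([6, Definition 1.1]). A sequence $(x_n)$ converges to $x^*$ *at least quadratically* if there are positive numbers $a_n\to0$ and a number $\mu>0$ such that

$$
\|x_n-x^*\|_\infty\le a_n\ \text{ for all large } n,
\qquad
\lim_{n\to\infty}\frac{a_{n+1}}{a_n^2}=\mu .
$$

The recurrence has a longer history. Written for the pairs $(x_n,Y_{n+1})$, it is the method of Ulm [13], who proved its convergence assuming that a solution exists (see [14]). Hald [3] obtained the same method as a quadratically convergent variant of an iteration of Moser [7]. Further analyses were given in [4, 10, 11, 14], and local convergence in $\mathbb R^N$ was studied by Păvăloiu [9]. In [1] the authors analysed a version with divided differences.

The usual local argument expands the error of the point and the error of the matrix separately, and then combines the two estimates. Here we expand only one quantity, the derivative of the map

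$$
x\mapsto x-Y_nf(x),
$$

but we bound it on a whole ball around $x^*$. At the centre of the ball this bound controls the error of the matrix. On the whole ball it makes the map a contraction, which controls the error of the point.

The ingredients have classical sources. The contraction $x\mapsto x-Yf(x)$ comes from the standard proof of the inverse function theorem, and bounds for $I-Yf'(x)$ over a set underlie Krawczyk's method [5]. Our identity extends Schulz's observation that his step squares the residual. Induction along shrinking sets with a prescribed rate is in the spirit of Pták's nondiscrete induction, applied to this method in [10, 11]. The contribution of this note is the induction hypothesis (2.2), which lets one identity do all the work.

Section 2 contains the complete proof. In Section 3 we compare it with earlier arguments. In Section 4 we show that the same induction works under weaker assumptions and gives explicit neighbourhoods.

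## 2. At least quadratic convergence from one identity

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^N$ and for the induced norm of a matrix, and $\overline B(x,r)$ for a closed ball. The only tool we need is the following.

**Theorem 2.1** (Mean value inequality, see [8, Section 3.2]). *Let $T$ be a map between normed spaces, differentiable on an open set containing a ball $B$. If $\|T'(x)\|\le t$ for all $x\in B$, then $\|T(u)-T(v)\|\le t\|u-v\|$ for all $u,v\in B$.*

In particular, the derivative of a $C^2$ function on $\mathbb R^N$ is Lipschitz on every closed ball. We can now state and prove the main theorem of [6].

**Theorem 2.2** ([6, Theorem 2.3]). *Let $f:\mathbb R^N\to\mathbb R^N$ be of class $C^2$, let $f(x^*)=0$ and $\det f'(x^*)\neq0$, and put $Y^*:=(f'(x^*))^{-1}$. There are neighbourhoods $S_{x^*}$ of $x^*$ and $S_{Y^*}$ of $Y^*$ such that, for all $x_1\in S_{x^*}$ and $Y_1\in S_{Y^*}$, the sequences given by Eq. (1.1) satisfy:*

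*i) $x_n\to x^*$ and $Y_n\to Y^*$,*

*ii) $x_n\to x^*$ at least quadratically.*

**Proof.** Let $L$ be a Lipschitz constant of $f'$ on $\overline B(x^*,1)$. The matrix $I-Yf'(x)$ depends continuously on $(x,Y)$ and vanishes at $(x^*,Y^*)$. Hence we can fix $c\in(0,1]$ so small that $4cL\|Y^*\|\le1$ and

$$
\|I-Yf'(x)\|\le\tfrac14
\quad\text{whenever}\quad
\|x-x^*\|\le c,\ \ \|Y-Y^*\|\le c .
\tag{2.1}
$$

Put

$$
t_1:=\tfrac14,\qquad t_{n+1}:=2t_n^2,\qquad B_n:=\overline B(x^*,ct_n^2).
$$

Then $t_n$ decreases to $0$ and $B_{n+1}\subset B_n$. Let $S_{x^*}$ be the interior of $B_1$, let $S_{Y^*}:=\{Y:\|Y-Y^*\|<c\}$, and take $x_1\in S_{x^*}$, $Y_1\in S_{Y^*}$. Writing $E_n(x):=I-Y_nf'(x)$, we show by induction that

$$
x_n\in B_n
\qquad\text{and}\qquad
\|E_n(x)\|\le t_n\ \text{ for all }x\in B_n .
\tag{2.2}
$$

For $n=1$ this holds by Eq. (2.1). Assume it for some $n$. Taking $x=x^*$ gives

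$$
\|Y^*-Y_n\|=\|E_n(x^*)Y^*\|\le t_n\|Y^*\|,
\tag{2.3}
$$

so $\|Y_n\|\le2\|Y^*\|$. Multiplying out and using $Y_{n+1}=2Y_n-Y_nf'(x_n)Y_n$, we obtain the identity

$$
E_{n+1}(x)=E_n(x_n)E_n(x)+Y_n\bigl(f'(x_n)-f'(x)\bigr).
\tag{2.4}
$$

The ball $B_n$ has diameter $2ct_n^2$, so

$$
\|E_{n+1}(x)\|\le t_n^2+2\|Y^*\|\cdot L\cdot2ct_n^2\le t_{n+1}
\qquad\text{for all }x\in B_n,
\tag{2.5}
$$

and in particular for all $x\in B_{n+1}$. Now $E_{n+1}$ is the derivative of the map $x\mapsto x-Y_{n+1}f(x)$, which fixes $x^*$ and sends $x_n$ to $x_{n+1}$. By Eq. (2.5) and Theorem 2.1 on $B_n$,

$$
\|x_{n+1}-x^*\|\le t_{n+1}\|x_n-x^*\|\le t_{n+1}\,ct_n^2\le ct_{n+1}^2 .
\tag{2.6}
$$

Thus $x_{n+1}\in B_{n+1}$, and the induction is complete.

By Eq. (2.3), $Y_n\to Y^*$. By Eq. (2.2), $\|x_n-x^*\|\le a_n:=ct_n^2$, where $a_n>0$, $a_n\to0$ and $a_{n+1}/a_n^2=4/c$. This proves i) and ii). $\square$

**Remark 2.1.** Since $2t_n=2^{-2^{n-1}}$, the proof gives bounds which hold from the first step, uniformly on $S_{x^*}\times S_{Y^*}$:

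$$
\|x_n-x^*\|\le\frac c4\,2^{-2^{n}},
\qquad
\|Y_n-Y^*\|\le\frac{\|Y^*\|}{2}\,2^{-2^{n-1}} .
$$

In particular, the matrices also converge at least quadratically.

## 3. Comparison of the present and earlier proofs

### 3.1. Comparison with the proof of Massalski and Nockowska-Rosiak

The proof in [6] has two stages. The first regards Eq. (1.1) as a map of $\mathbb R^{N^2+N}$, computes its Jacobi matrix at the fixed point, and deduces i) from the spectral radius criterion for attraction. The second derives a quadratic inequality for

$$
\max\bigl\{\|x_n-x^*\|,\ \|Y_{n+1}-(f'(x_n))^{-1}\|\bigr\}.
$$

It uses two Taylor expansions, a uniform bound for $(f'(x))^{-1}$ near $x^*$, Schulz's identity, and an estimate for the difference of two consecutive inverses.

In Section 2 convergence and its order come from the same induction. No spectral theory or Taylor remainder is needed, and the only matrix inverted is $f'(x^*)$.

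### 3.2. Comparison with the arguments for Ulm's method

Semilocal theorems must also produce the zero, so their proofs follow more quantities. For example, the induction in [4] carries five inequalities and four recursively defined scalar sequences. The local analysis of the divided difference version in [1, Section 3] carries five inequalities and five scalar sequences.

The simplest earlier approach known to us is the direct estimate of the two errors, which we understand to go back to Ulm. A form of it appears in [1, Lemma 3.1]. We have not examined the full texts of [3, 9–11, 13, 14], so we compare with this approach reduced to its essentials. With $A:=f'(x^*)$, it rests on two identities:

$$
\begin{aligned}
x_{n+1}-x^*&=(Y^*-Y_{n+1})A(x_n-x^*)-Y_{n+1}\bigl(f(x_n)-A(x_n-x^*)\bigr),\\
Y^*-Y_{n+1}&=(Y^*-Y_n)A(Y^*-Y_n)+Y_n\bigl(f'(x_n)-A\bigr)Y_n .
\end{aligned}
$$

The first is estimated by Taylor's formula and the second by the Lipschitz condition. For $e_n:=\|x_n-x^*\|$ and $d_n:=\|Y_{n+1}-Y^*\|$ this gives

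$$
e_{n+1}\le C(d_ne_n+e_n^2),\qquad d_{n+1}\le C(d_n^2+e_{n+1}),
$$

as long as the iterates stay in a fixed bounded neighbourhood. One then combines these inequalities and closes an induction on both errors.

That argument is already much shorter than the one in [6]. Section 2 further removes the first identity, its Taylor remainder and the estimate of its two terms. The reason is that Eq. (2.4) holds for every $x$. At $x=x_n$ it is Schulz's identity, at $x=x^*$ it controls the error of the matrix, and on the segment between these points it gives the contraction constant. Table 1 summarizes the comparison.

**Table 1.** Ingredients of the three proofs. All three use the local Lipschitz continuity of $f'$, and hence the mean value inequality.

| Ingredient | Proof in [6] | Two-error argument | Section 2 |
|---|---|---|---|
| Spectral radius criterion | yes | no | no |
| Inverses of $f'(x_n)$ | yes | no | no |
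| Taylor remainders estimated | 2 | 1 | 0 |
| Error identities expanded and estimated | 3 | 2 | 1 |

## 4. Improvements of the theorem

The induction does not use finite dimension. It also needs the Lipschitz condition only relative to $x^*$, a type of assumption used in [1]. Changing the constants gives the following statement, which is not needed for Theorem 2.2.

**Proposition 4.1.** *Let $X,Z$ be Banach spaces, let $r>0$, and let $f$ be a $Z$-valued function, Fréchet differentiable on an open set containing $\overline B(x^*,r)\subset X$. Suppose that $f(x^*)=0$, that $f'(x^*)$ has a bounded inverse $Y^*$, and that for some $K\ge0$*

$$
\|Y^*(f'(x)-f'(x^*))\|\le K\|x-x^*\|\qquad\text{for }x\in\overline B(x^*,r).
$$

*Let $x_1\in\overline B(x^*,r)$ and let $Y_1:Z\to X$ be a bounded linear operator such that $q:=\|I-Y_1f'(x^*)\|$ satisfies*

$$
q^2+16Kr<1 .
\tag{4.1}
$$

*Then Eq. (1.1) defines $x_n$ and $Y_n$ for all $n$, and there is $\theta\in(0,1)$, depending only on $q$ and $Kr$, such that*

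$$
\|x_n-x^*\|\le r\,\theta^{2^n-2},
\qquad
\|Y_n-Y^*\|\le\|Y^*\|\,\theta^{2^{n-1}} .
$$

**Proof.** Put

$$
t_1:=\frac{1+q}2,\qquad c:=\frac r{t_1^2},\qquad \lambda:=1+4Kc,\qquad t_{n+1}:=\lambda t_n^2,\qquad \theta:=\lambda t_1 .
$$

Condition (4.1) reads $4Kr<t_1(1-t_1)$. It gives $\theta=t_1+4Kr/t_1<1$, so $t_n=\theta^{2^{n-1}}/\lambda$ decreases to $0$. It also gives $2Kr<1-t_1=t_1-q$.

Define $B_n$ and $E_n$ as in Section 2, so that $B_1=\overline B(x^*,r)$. We prove Eq. (2.2) again. Whenever $\|E_n(x^*)\|\le1$, we have $\|Y_nf'(x^*)\|\le2$, and writing $Y_n=Y_nf'(x^*)Y^*$ we get

$$
\|Y_n(f'(x)-f'(x^*))\|\le2K\|x-x^*\|\qquad\text{for }x\in B_1 .
\tag{4.2}
$$

For $n=1$ this yields $\|E_1(x)\|\le q+2Kr\le t_1$ on $B_1$.

If Eq. (2.2) holds for $n$, then Eq. (2.4) and Eq. (4.2), used at $x_n$ and at $x$, give

$$
\|E_{n+1}(x)\|\le t_n^2+4Kct_n^2=t_{n+1}\qquad\text{for }x\in B_n .
$$

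Since $t_n^2\le t_{n+1}$, Eq. (2.6) holds unchanged and completes the induction. The stated bounds follow from Eqs. (2.2) and (2.3), because $ct_n^2=r\theta^{2^n-2}$ and $t_n\le\theta^{2^{n-1}}$. $\square$

**Remark 4.1.** Under the assumptions of Theorem 2.2, every matrix $Y_1$ with $\|I-Y_1f'(x^*)\|<1$ is therefore admissible, provided that $x_1$ is close enough to $x^*$, depending on $Y_1$. Equality cannot be allowed: for $Y_1=0$ the norm equals $1$, and $x_n=x_1$ for all $n$.

## 5. Conclusions

We proved both assertions of [6, Theorem 2.3] under the original assumptions by one induction. Near a simple zero, the maps $x\mapsto x-Y_nf(x)$ are contractions on nested balls, and each Schulz step squares the bound for the contraction constant up to a fixed factor. The convergence of the matrices and the at least quadratic convergence of the points both follow from this. The same induction applies in Banach spaces, under a Lipschitz condition at the zero and the explicit starting condition (4.1).
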